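\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,dsfont,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\FB}{\mathfrak{F}}
\newcommand{\one}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
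\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Small sets and energy propagation in scattering networks]{Vanishing on a Set of Small Measure Can Force Arbitrarily Slow Energy Propagation in Wavelet Scattering Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what the speed of energy decay in a scattering network reveals about its input. For wavelet filters, F\"uhr and Getter showed that a Baire generic signal in $L^2(\R^d)$ violates any prescribed decay rate. We prove that for every rate there is an open set of arbitrarily small measure such that \emph{every} nonzero signal vanishing on this set violates the rate. This holds in all dimensions, for each Parseval filter bank whose frequency responses oscillate slowly at infinity, and in particular for each wavelet-generated bank. For the same banks, slow decay is prevalent and occurs for continuous signals of compact support.

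In the opposite direction, suppose that the filters satisfy the frequency localization assumption of F\"uhr and Getter. Then every signal acquires exponential energy decay after a change of its Fourier phase, so no Sobolev-type regularity is necessary for fast decay. If the bank also oscillates slowly, exponential decay can instead be obtained by changing the signal on an arbitrarily small fraction of each unit cube. For wavelets with spectrum in a spherical shell, we show that exponential decay does impose a condition: the signal must lie in $L^p(\R^d)$ for some $p>2$.
\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} Scattering transform; energy propagation; wavelets; sets of uniqueness; correction theorems; prevalence}

\noindent{\small\textbf{2020 Mathematics Subject Classification:} 42C15; 42C40; 42A63; 68T07}

\section{Introduction}

\subsection{Motivation and related work}

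Mallat's scattering transform \cite{Mallat} is a convolutional network whose filters are fixed in advance and whose nonlinearity is the complex modulus. It has infinitely many layers, of which an implementation computes only a few. When the filters form a Parseval frame, the energy of the input $f$ that is lost by stopping at depth $N$ is a single number, the energy remainder $W_N(f)$. Its decay determines how deep the network has to be. It also enters Mallat's deformation estimate \cite[Theorem 2.12]{Mallat}, which requires $\sum_N W_N(f)^{1/2}<\infty$.

Sufficient conditions for decay are well developed. Mallat proved that $W_N(f)\to0$ for a class of admissible wavelets. Getter \cite{Getter} recently extended this to all Parseval banks whose low-pass filter has nonzero mean, with a polynomial rate for Sobolev inputs. For filters of Gabor type, Czaja and Li \cite{CzajaLi} obtained exponential decay on all of $L^2(\R^d)$. For suitable wavelets on the line, exponential decay on Sobolev spaces is due to Waldspurger \cite{Waldspurger} and to Wiatowski, Grohs and B\"olcskei \cite{WGB}. F\"uhr and Getter \cite{FG} treated filters localized in cones and shells in every dimension, and derived rates on a scale of generalized Sobolev spaces. Related estimates for planar wave packets appear in \cite{GT}. Whenever these decay results restrict the signal, they do so through the size of $|\widehat f|$.

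Less is known in the negative direction. The main theorem of \cite{FG} says that, for wavelet filters, the signals obeying a prescribed rate form a meager subset of $L^2(\R^d)$. Its proof adds to a given signal a series of increasingly narrow $L^2$-normalized dilates. A further example \cite[Theorem 1.6]{Getter} exhibits subexponential decay for one smooth signal and a filter bank built for that signal. Both results construct slow signals, and neither describes the fast ones. In particular, they leave open the issue raised in the conclusion of \cite{FG}, namely whether the use of a shallow network amounts to an implicit assumption on the data, such as membership in a generalized Sobolev space. This leads to our question:

\emph{Which properties of a signal are necessary for fast energy decay?}

\subsection{Contributions}

Our main result, Theorem \ref{thm:mask}, shows that the support of a signal can rule out any given rate. For every rate $E$ and every $\varepsilon>0$, we construct an open set $O\subseteq\R^d$ of measure at most $\varepsilon$, called a \emph{mask}, such that
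\[
\frac{W_N(f)}{E_N}\longrightarrow\infty\qquad\text{for every } f\in L^2(\R^d)\setminus\{0\}\text{ that vanishes on }O.
\]
The mask depends on the filters, on $E$ and on $\varepsilon$, while the signal may be chosen afterwards. We only require that the frequency responses of the filters oscillate slowly at infinity (Assumption \ref{ass:so}). This holds for every wavelet-generated bank considered in \cite{FG}, and also for banks without dilation structure whose bandwidths grow arbitrarily slowly. Under the same assumption, slow decay is prevalent, and it can be caused by adding a fixed continuous function of arbitrarily small amplitude (Theorem \ref{thm:cont}).

We then determine what fast decay does and does not imply.
\begin{itemize}
\item \emph{It says nothing about the values of the signal off a small unspecified set.} Suppose that the filters oscillate slowly and are localized in frequency as in \cite{FG} (Assumption \ref{ass:loc}). Then every $f\in L^2(\R^d)$ can be changed on a fraction $\varepsilon$ of each unit cube so that the new signal $g$ satisfies $W_N(g)\le C\varepsilon^{-3}\beta^N\norm{f}_2^2$. Here $C$ and $\beta<1$ depend only on the filters (Theorem \ref{thm:corr}).
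\item \emph{It says nothing about $|\widehat f|$.} Under Assumption \ref{ass:loc} alone, every Fourier modulus belongs to a signal that attains the best rate proved in \cite{FG} for smooth inputs (Theorem \ref{thm:phase}).
\item \emph{It implies higher integrability.} For wavelets with spectrum in a shell, exponential decay forces $f\in L^p(\R^d)$ for some $p>2$. If Assumption \ref{ass:loc} holds as well, this is the only restriction on the distribution of $|f|$ (Corollary \ref{cor:Lp}).
\end{itemize}

Theorems \ref{thm:mask} and \ref{thm:corr} are nonlinear analogues of two classical results on Fourier series: Zygmund's construction of uniqueness sets of positive measure for series with a prescribed coefficient decay \cite[Chapter IX]{Zygmund}, and Menshov's correction theorem \cite{Menshov}. From this tradition we borrow the use of periodic functions that have mean zero and equal one off a small set. The qualitative observation that sparse wavelet coefficients send energy to deep layers goes back to Bruna and Mallat \cite{BrunaMallat}. Our new tools are a lower bound for $W_N$ by a quadratic form (Proposition \ref{prop:bessel}) and a decay estimate for periodically modulated signals that is uniform in the period (Lemma \ref{lem:twoscale}).

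\subsection{Structure of the paper}

The rest of this section fixes notation and recalls the scattering transform. Section \ref{sec:slow} proves the lower bound and constructs the masks. Section \ref{sec:fast} contains the two ways of restoring exponential decay. In Section \ref{sec:appl} we verify our assumptions for concrete filter banks and prove the integrability result for wavelets.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for open balls and $\vol$ for Lebesgue measure. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-2\pi i\ip{x,\xi}}\dd x$. We set $T_yf:=f(\cdot-y)$, $M_hf:=e^{2\pi i\ip{h,\cdot}}f$ and $f^*:=\overline{f(-\,\cdot)}$. A norm without subscript is that of $\ell^2(L^2(\R^d))$.

A \emph{unit cube} is a set $k+[0,1)^d$ with $k\in\Z^d$. A \emph{step function} is a finite linear combination of indicators of bounded axis-parallel boxes. A \emph{rate} is a nonincreasing null sequence $E=(E_N)_{N\in\N}$ of positive numbers.

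For $0<\delta\le\frac12$ and $n\in\N$, let
\begin{equation}\label{eq:P}
P_{\delta,n}(x):=\begin{cases}1-\delta^{-1}&\text{if }2^nx_1\in(0,\delta)+\Z,\\ 1&\text{otherwise,}\end{cases}\qquad x\in\R^d.
\end{equation}
On each dyadic cube of side length at least $2^{-n}$, this function has mean $0$ and mean square $\delta^{-1}-1$, and it differs from $1$ on a fraction $\delta$ of the cube. Since $|P_{\delta,n}|\le\delta^{-1}$, it follows that $wP_{\delta,n}\to0$ weakly in $L^2(\R^d)$ as $n\to\infty$, for every $w\in L^2(\R^d)$. Table \ref{tab} lists the recurring symbols.

\begin{table}[h]
\centering
\caption{Recurring symbols.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Symbol}&\textbf{Meaning}&\textbf{Reference}\\\midrule
$P_{\delta,n}$&Periodic function with slits of density $\delta$&Eq.~\eqref{eq:P}\\
$\FB=\{\chi\}\cup\Psi$, $\A$&Filter bank and its analysis operator&Sec.~\ref{sec:review}\\
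$W_N(f)$&Energy remainder at depth $N$&Eq.~\eqref{eq:W}\\
$Y_E$&Signals that obey the rate $E$&Eq.~\eqref{eq:W}\\
$\alpha$, $r_1$&Contraction factor and frequency gap&Ass.~\ref{ass:loc}\\
$\Delta_t(u)$&Mean square oscillation of $u$ at scale $t$&Eq.~\eqref{eq:Delta}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A brief review of scattering networks}\label{sec:review}

Throughout, $\FB=\{\chi\}\cup\Psi$ is a countable family in $L^1(\R^d)\cap L^2(\R^d)$ with
\[
|\widehat\chi(\xi)|^2+\sum_{\psi\in\Psi}|\widehat\psi(\xi)|^2=1\qquad\text{for a.e. }\xi\in\R^d.
\]
Equivalently, the analysis operator $\A f:=(f*\psi)_{\psi\in\FB}$ is an isometry from $L^2(\R^d)$ into $\ell^2(\FB;L^2(\R^d))$. We put $U[\psi]f:=|f*\psi|$ and, for a path $p=(\psi_1,\dots,\psi_N)\in\Psi^N$, $U[p]:=U[\psi_N]\cdots U[\psi_1]$. The empty path gives the identity. With $U[\Psi^N]f:=(U[p]f)_{p\in\Psi^N}$, we define
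\begin{equation}\label{eq:W}
W_N(f):=\norm{U[\Psi^N]f}^2,\qquad Y_E:=\{f\in L^2(\R^d)\mid W_N(f)\in\mathcal O(E_N)\}.
\end{equation}
The outputs $(U[p]f)*\chi$ along the paths of length less than $N$ carry the energy $\norm f_2^2-W_N(f)$.

We use the following standard facts; see \cite[Section 1.5]{FG}. The sequence $W_N(f)$ is nonincreasing and starts at $W_0(f)=\norm f_2^2$. Each $W_N$ is translation invariant and satisfies $W_N(cf)=|c|^2W_N(f)$, and
\begin{equation}\label{eq:rec}
W_{m+n}(f)=\sum_{p\in\Psi^m}W_n(U[p]f).
\end{equation}
The operator $U[\Psi^N]$ commutes with translations and is nonexpansive. Consequently, $W_N^{1/2}$ is $1$-Lipschitz on $L^2(\R^d)$, and
\begin{equation}\label{eq:lip}
(u_\psi)_{\psi\in\Psi}\longmapsto\Big(\sum_{\psi\in\Psi}W_N(u_\psi)\Big)^{1/2}\quad\text{is $1$-Lipschitz on }\ell^2(\Psi;L^2(\R^d)).
\end{equation}

\section{Masks That Force Slow Propagation}\label{sec:slow}

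We first describe the idea informally. Filters whose frequency responses vary slowly move energy only a short distance in space, and the low-pass filter absorbs almost nothing from a tiny ball. Energy that sits in such a ball therefore survives for many layers. A bounded signal has little energy in any one tiny ball. After the first layer, however, the network treats the channels separately, and every channel may have a ball of its own.

We exploit this by dividing space into tiny cubes and cutting periodic slits into them, with a very different period in each cube. A signal that vanishes on the slits and has nonzero mean on a cube must oscillate there with the period of that cube. Each cube then feeds its own group of channels, and the contributions of all cubes to $W_N$ add up.

The following assumption is in force throughout this section.

\begin{assumption}[Slow oscillation]\label{ass:so}
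For every $h\in\R^d$,
\[
\lim_{|\xi|\to\infty}\ \sum_{\psi\in\FB}|\widehat\psi(\xi+h)-\widehat\psi(\xi)|^2=0.
\]
\end{assumption}

It enters only through the next lemma, a vector-valued form of a classical compactness property of commutators \cite{Cordes}. Scalar functions act on $\A g$ componentwise.

\begin{lemma}\label{lem:comm}
Let $(g_n)$ be a weakly null sequence in $L^2(\R^d)$, supported in a fixed compact set $K$. Then, as $n\to\infty$,
\begin{enumerate}
\item[a)] $\norm{g_n*\psi}_2\to0$ for every $\psi\in\FB$,
\item[b)] $\norm{\A(\zeta g_n)-\zeta\A g_n}\to0$ for every $\zeta\in C_c^\infty(\R^d)$,
\item[c)] $\norm{\one_{\R^d\setminus V}\A g_n}\to0$ for every open set $V\supseteq K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sequence is bounded in $L^2(\R^d)$ and in $L^1(\R^d)$, and $\widehat{g_n}\to0$ pointwise. By dominated convergence, $\widehat{g_n}\to0$ in $L^2$ of every ball. Hence $\int b\,|\widehat{g_n}|^2\to0$ whenever $b\in L^\infty(\R^d)$ tends to zero at infinity. The choice $b=|\widehat\psi|^2$ gives a).

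For $h\in\R^d$, Plancherel's theorem yields
\[
\norm{\A M_hg_n-M_h\A g_n}^2=\int_{\R^d}|\widehat{g_n}(\xi)|^2\sum_{\psi\in\FB}|\widehat\psi(\xi+h)-\widehat\psi(\xi)|^2\dd\xi.
\]
This is at most $4\norm{g_n}_2^2$, and it tends to zero by Assumption \ref{ass:so}. By Fourier inversion and Minkowski's inequality,
\[
\norm{\A(\zeta g_n)-\zeta\A g_n}\le\int_{\R^d}|\widehat\zeta(h)|\,\norm{\A M_hg_n-M_h\A g_n}\dd h,
\]
so b) follows by dominated convergence. For c), take $\zeta$ supported in $V$ and equal to $1$ on $K$.
\end{proof}

For $\Phi\subseteq\Psi$ and a ball $B$, let $\Pi_{\Phi,B}$ be the orthogonal projection in $\ell^2(\FB;L^2(\R^d))$ that multiplies the components indexed by $\Phi$ by $\one_B$ and sets all others to zero. Since $\A$ is an isometry, any such projection $\Pi$ satisfies
\begin{equation}\label{eq:dual}
|\ip{f,g}|=|\ip{\A f,\A g}|\le\norm{\Pi\A f}+\norm{(I-\Pi)\A g}\cdot\norm f_2\qquad\text{if }\norm g_2=1.
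\end{equation}
We use this to show that the energy in one small ball survives, whatever the signal does elsewhere.

\begin{lemma}\label{lem:ball}
For all $N\in\N_0$ and $\eta>0$ there is $r>0$ such that, for all $u\in L^2(\R^d)$ and all balls $B$ of radius $r$,
\[
\norm u_{L^2(B)}\le W_N(u)^{1/2}+\eta\norm u_2.
\]
\end{lemma}

\begin{proof}
We argue by induction on $N$, the case $N=0$ being trivial. By translation invariance, it suffices to consider balls centered at the origin. Let $r$ be a radius that works for $N$ and $\eta/2$, and put $\Pi:=\Pi_{\Psi,B_r(0)}$. We apply the induction hypothesis to each $|u*\psi|$ and take the norm in $\ell^2(\Psi)$. In view of \eqref{eq:rec}, this gives
\[
\norm{\Pi\A u}\le W_{N+1}(u)^{1/2}+\tfrac\eta2\norm u_2.
\]
There is $r'>0$ such that $\norm{(I-\Pi)\A g}\le\eta/2$ for all unit vectors $g$ that vanish outside $B_{r'}(0)$. Otherwise we could find unit vectors $g_n$ violating this bound, with supports shrinking to the origin. Such a sequence is weakly null, which contradicts Lemma \ref{lem:comm}a) for the filter $\chi$ and Lemma \ref{lem:comm}c) for $V=B_r(0)$.

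By \eqref{eq:dual}, we obtain $|\ip{u,g}|\le W_{N+1}(u)^{1/2}+\eta\norm u_2$ for all these $g$. The supremum of the left-hand side is $\norm u_{L^2(B_{r'}(0))}$.
\end{proof}

The next step is a Bessel inequality in which $W_N(f)$ takes the place of $\norm f_2^2$. It is essential that $r$ does not depend on the number of cubes.

\begin{proposition}\label{prop:bessel}
For all $N\in\N$ and $\eta>0$ there is $r>0$ with the following property. Let $0<\delta\le\frac12$, and let $Q_1,\dots,Q_m$ be dyadic cubes of side length $2^{-j}$ and diameter less than $r$. Then there are $n_1,\dots,n_m\in\N$ with $n_i\ge j$ such that the unit vectors
\[
e_i:=\big((\delta^{-1}-1)\vol(Q_i)\big)^{-1/2}\,\one_{Q_i}P_{\delta,n_i}
\]
satisfy, for all $f\in L^2(\R^d)$,
\begin{equation}\label{eq:bessel}
\Big(\sum_{i=1}^m|\ip{f,e_i}|^2\Big)^{1/2}\le W_N(f)^{1/2}+\eta\norm f_2.
\end{equation}
\end{proposition}

\begin{proof}
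Let $r$ be given by Lemma \ref{lem:ball} for $N-1$ and $\eta/2$. Let $B_i$ be the ball of radius $r$ concentric with $Q_i$, so that $\overline{Q_i}\subseteq B_i$. We choose recursively the integers $n_i$ and pairwise disjoint finite sets $\Phi_i\subseteq\Psi$ such that $\Pi_i:=\Pi_{\Phi_i,B_i}$ satisfies
\begin{equation}\label{eq:own}
\norm{(I-\Pi_i)\A e_i}^2\le\frac{\eta^2}{4m}.
\end{equation}
Suppose that $\Phi_1,\dots,\Phi_{i-1}$ have been chosen, and let $\Phi:=\{\chi\}\cup\Phi_1\cup\dots\cup\Phi_{i-1}$. By Lemma \ref{lem:comm}a) and c), we can fix $n_i\ge j$ so large that
\[
\sum_{\psi\in\Phi}\norm{e_i*\psi}_2^2+\norm{\one_{\R^d\setminus B_i}\A e_i}^2\le\frac{\eta^2}{8m}.
\]
We then take a finite set $\Phi_i\subseteq\Psi\setminus\Phi$ with $\sum_{\psi\notin\Phi\cup\Phi_i}\norm{e_i*\psi}_2^2\le\eta^2/(8m)$. This proves \eqref{eq:own}.

Combining \eqref{eq:dual} and \eqref{eq:own}, we find
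\[
\Big(\sum_{i=1}^m|\ip{f,e_i}|^2\Big)^{1/2}\le\Big(\sum_{i=1}^m\sum_{\psi\in\Phi_i}\norm{f*\psi}_{L^2(B_i)}^2\Big)^{1/2}+\frac\eta2\norm f_2.
\]
By the choice of $r$, we have $\norm{f*\psi}_{L^2(B_i)}\le W_{N-1}(|f*\psi|)^{1/2}+\frac\eta2\norm{f*\psi}_2$. Each filter occurs at most once in the double sum. Hence the first term on the right is at most $W_N(f)^{1/2}+\frac\eta2\norm f_2$.
\end{proof}

The left-hand side of \eqref{eq:bessel} is a seminorm in $f$. For this reason, our slow signals cannot even be written as sums of fast ones.

\begin{definition}
A signal $f\in L^2(\R^d)$ is \textbf{robustly slow} for the rate $E$ if, for every finite decomposition $f=f_1+\dots+f_n$ in $L^2(\R^d)$,
\[
\lim_{N\to\infty}\frac{W_N(f_1)+\dots+W_N(f_n)}{E_N}=\infty.
\]
In particular, $W_N(f)/E_N\to\infty$, and $f$ is not in the linear span of $Y_E$.
\end{definition}

\begin{lemma}\label{lem:crit}
Let $\tau_k>0$, and let $N_1<N_2<\cdots$ be positive integers with $kE_{N_k}\le\tau_k^2$. Let $\sigma_k$ be seminorms on $L^2(\R^d)$ such that
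\[
\sigma_k(u)\le W_{N_{k+1}}(u)^{1/2}+\frac{\tau_k}{k}\norm u_2\qquad\text{for all }u\in L^2(\R^d).
\]
If $\liminf_{k\to\infty}\sigma_k(f)/\tau_k>0$, then $f$ is robustly slow for $E$.
\end{lemma}

\begin{proof}
Let $f=f_1+\dots+f_n$. There is $c>0$ such that, for all large $k$ and all $N$ with $N_k\le N\le N_{k+1}$,
\[
\sum_{i=1}^nW_N(f_i)^{1/2}\ge\sigma_k(f)-\frac{\tau_k}{k}\sum_{i=1}^n\norm{f_i}_2\ge c\,\tau_k\ge c\sqrt{kE_N}.\qedhere
\]
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:mask}
Suppose that $\FB$ satisfies Assumption \ref{ass:so}. For every rate $E$ and every $\varepsilon\in(0,1)$ there is an open set $O\subseteq\R^d$ with $\vol(O)\le\varepsilon$ such that the following hold.
\begin{enumerate}
\item[a)] Every nonzero $f\in L^2(\R^d)$ that vanishes a.e.\ on $O$ is robustly slow for $E$. In particular, $W_N(f)/E_N\to\infty$.
\item[b)] Two signals in the linear span of $Y_E$ that agree a.e.\ on $O$ are equal.
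\end{enumerate}
\end{theorem}

\begin{proof}
For $k\in\N$, put $\delta_k:=\varepsilon2^{-k}(2k)^{-d}$ and $\tau_k:=\sqrt{\delta_k}$. Choose $N_1<N_2<\cdots$ with $kE_{N_k}\le\tau_k^2$. For each $k$, let $r$ be given by Proposition \ref{prop:bessel} for $N=N_{k+1}$ and $\eta=\tau_k/k$. Divide $[-k,k)^d$ into congruent dyadic cubes $Q_1,\dots,Q_m$ of diameter less than $\min\{r,1/k\}$, and let $n_i$ and $e_i$ be provided by the proposition for $\delta=\delta_k$. Denote the left-hand side of \eqref{eq:bessel} by $\sigma_k(f)$, and set
\[
O_k:=\bigcup_{i=1}^m\{x\in\operatorname{int}Q_i\mid P_{\delta_k,n_i}(x)\ne1\}.
\]
This set is open and has measure $\delta_k(2k)^d=\varepsilon2^{-k}$. Thus $O:=\bigcup_kO_k$ is open, and $\vol(O)\le\varepsilon$.

Suppose that $f\ne0$ vanishes a.e.\ on $O$, and consider stage $k$. Then $f=fP_{\delta_k,n_i}$ a.e.\ on $Q_i$, whence
\[
\sigma_k(f)^2=\frac1{\delta_k^{-1}-1}\sum_{i=1}^m\frac1{\vol(Q_i)}\Big|\int_{Q_i}f\Big|^2\ge\tau_k^2\norm{\mathbb E_kf}_2^2.
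\]
Here $\mathbb E_k$ is the orthogonal projection onto the span of the functions $\one_{Q_i}$ of stage $k$. The cubes shrink and their union exhausts $\R^d$, so $\mathbb E_kf\to f$ in $L^2(\R^d)$. Therefore $\liminf_k\sigma_k(f)/\tau_k\ge\norm f_2>0$, and Lemma \ref{lem:crit} gives a). Part b) follows by applying a) to the difference of the two signals.
\end{proof}

The same inequality yields slow signals that are continuous, and it complements the Baire category statement of \cite{FG} by a measure-theoretic one. Recall that a Borel subset of a Banach space is \emph{Haar null} if some compactly supported Borel probability measure vanishes on all of its translates. Its complement is then called \emph{prevalent} \cite{Christensen,HSY}.

\begin{theorem}\label{thm:cont}
Suppose that $\FB$ satisfies Assumption \ref{ass:so}, and let $E$ be a rate. There is a real-valued continuous function $h$, supported in $[0,1]^d$, that is robustly slow for $E$. For every $f\in L^2(\R^d)$, there is at most one $t\in\C$ with $f+th\in Y_E$. In particular, $L^2(\R^d)\setminus Y_E$ is prevalent.
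\end{theorem}

\begin{proof}
Put $\tau_k:=4^{-k}$ and choose $N_1<N_2<\cdots$ with $kE_{N_k}\le\tau_k^2$. We construct continuous functions $h_k:\R^d\to[-1,1]$ supported in $[0,1]^d$.

Given $h_1,\dots,h_{k-1}$, we apply Proposition \ref{prop:bessel} with $N=N_{k+1}$, $\eta=\tau_k/k$ and $\delta=\frac12$ to a partition of $[0,1)^d$ into dyadic cubes $Q_i$. We take these cubes so small that, in addition, $\sum_{l<k}\tau_lh_l$ varies by at most $\tau_k/6$ on each of them. The function $\mu_k:=\sum_i\vol(Q_i)^{1/2}e_i$ takes the values $\pm1$ on $[0,1)^d$ and has mean zero on every $Q_i$. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mu}
\sigma_k(u):=|\ip{u,\mu_k}|\le W_{N_{k+1}}(u)^{1/2}+\frac{\tau_k}k\norm u_2\qquad\text{for all }u\in L^2(\R^d).
\end{equation}
We choose $h_k$ close enough to $\mu_k$ in $L^2(\R^d)$ that $\ip{h_k,\mu_k}\ge\frac34$.

The series $h:=\sum_k\tau_kh_k$ converges uniformly. Treating the terms $l=k$, $l<k$ and $l>k$ separately gives
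\[
\sigma_k(h)\ge\tau_k\Big(\frac34-\frac16-\frac13\Big)=\frac{\tau_k}4.
\]
By Lemma \ref{lem:crit}, $h$ is robustly slow. If $f+th$ and $f+t'h$ belonged to $Y_E$ for $t\ne t'$, then $h$ would lie in the span of $Y_E$, which is impossible. Finally, $Y_E$ is a countable union of closed sets because each $W_N$ is continuous. The uniform distribution on $\{th\mid0\le t\le1\}$ vanishes on all translates of $Y_E$.
\end{proof}

\section{Restoring Exponential Decay}\label{sec:fast}

Theorem \ref{thm:mask} shows that erasing a signal on a small set destroys fast decay. We now show that changing it on a small set can also create fast decay. We use the same functions $P_{\delta,n}$, but keep the period constant across a whole unit cube.

\begin{assumption}[Frequency localization]\label{ass:loc}
There are $\alpha\in(0,1)$, $r_1>0$ and vectors $\nu_\psi\in\R^d$ such that
\[
|\xi|\ge r_1\quad\text{and}\quad|\xi-\nu_\psi|\le\alpha|\xi|\qquad\text{for all }\psi\in\Psi\text{ and }\xi\in\supp(\widehat\psi).
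\]
\end{assumption}

By \cite[Lemma 3.3]{FG}, this follows from \cite[Assumption 3.1]{FG}, with the same $\alpha$ and $r_1$ as there. We assume it throughout this section. The letters $C,C_0,C_1,C_2$ denote constants that depend only on $d$, $\alpha$ and $r_1$.

Let $\gamma$ be the Gaussian probability measure with $\widehat\gamma(\xi)=e^{-|\xi|^2}$. For $t>0$, we put
\begin{equation}\label{eq:Delta}
\Delta_t(u):=\int_{\R^d}|\widehat u(\xi)|^2\big(1-e^{-t^2|\xi|^2}\big)\dd\xi=\frac12\int_{\R^d}\norm{T_{ty}u-u}_2^2\dd\gamma(y).
\end{equation}
Since $1-e^{-s}\ge\frac12\min\{1,s\}$ for $s\ge0$, we have
\begin{equation}\label{eq:transl}
\norm{T_yu-u}_2^2\le8\pi^2\Delta_t(u)\qquad\text{for }|y|\le t.
\end{equation}
The following estimate is the argument of \cite{Waldspurger} and \cite[Theorem 3.5]{FG}. We include the short proof.

\begin{lemma}\label{lem:contr}
For all $u\in L^2(\R^d)$, $t>0$, $m\in\N_0$ and $N\in\N$,
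\[
\sum_{p\in\Psi^m}\Delta_t(U[p]u)\le\Delta_{\alpha^mt}(u)\qquad\text{and}\qquad W_N(u)\le2\Delta_{\alpha^{N-1}/r_1}(u).
\]
\end{lemma}

\begin{proof}
The last expression in \eqref{eq:Delta} shows that $\Delta_t(|v|)\le\Delta_t(v)$. For $v=M_{-\nu_\psi}(u*\psi)$, this gives
\[
\Delta_t(U[\psi]u)\le\int_{\R^d}|\widehat u(\xi)|^2|\widehat\psi(\xi)|^2\big(1-e^{-t^2|\xi-\nu_\psi|^2}\big)\dd\xi.
\]
Using Assumption \ref{ass:loc}, summing over $\psi$ and iterating yields the first inequality. Moreover, $W_1(u)\le\int_{|\xi|\ge r_1}|\widehat u|^2\le2\Delta_{1/r_1}(u)$. The second inequality now follows from the first and \eqref{eq:rec}.
\end{proof}

For a signal at frequency $\lambda$, Lemma \ref{lem:contr} gives no decay during the first $\log\lambda$ layers or so. This delay disappears if the signal is nearly periodic.

\begin{lemma}\label{lem:twoscale}
Let $u\in L^2(\R^d)$, $\lambda\ge1$ and $L>0$. Suppose that
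\begin{equation}\label{eq:two}
\norm{T_yu-u}_2^2\le\begin{cases}L\lambda|y|&\text{for all }y\in\R^d,\\ L|y|&\text{for all }y\in\lambda^{-1}\Z^d.\end{cases}
\end{equation}
Then $W_N(u)\le C_0L\alpha^{N/2}$ for all $N\in\N$.
\end{lemma}

\begin{proof}
Let $m:=\lfloor N/2\rfloor$, $u_p:=U[p]u$ and $\Omega(y):=\sum_{p\in\Psi^m}\norm{T_yu_p-u_p}_2^2$. Rounding the coordinates of $y\in\R^d$ towards zero, we write $y=y'+y''$ with $y'\in\lambda^{-1}\Z^d$, $|y'|\le|y|$ and $|y''|\le\sqrt d/\lambda$.

As in \cite[Section 2]{Getter}, translation covariance and nonexpansiveness give $\Omega(y')\le\norm{T_{y'}u-u}_2^2$, which is at most $L|y|$. For $y''$, we use \eqref{eq:transl}, Lemma \ref{lem:contr}, and then the first case of \eqref{eq:two} in \eqref{eq:Delta}:
\[
\Omega(y'')\le8\pi^2\Delta_{\alpha^m\sqrt d/\lambda}(u)\le CL\alpha^m.
\]
Hence $\Omega(y)\le2\Omega(y')+2\Omega(y'')\le CL(|y|+\alpha^m)$, and so $\sum_{p}\Delta_t(u_p)\le CL(t+\alpha^m)$ for all $t>0$. Since $N-m\ge1$, Lemma \ref{lem:contr} gives
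\[
W_N(u)=\sum_{p\in\Psi^m}W_{N-m}(u_p)\le CL\big(\alpha^{N-m-1}r_1^{-1}+\alpha^m\big)\le C_0L\alpha^{N/2}.\qedhere
\]
\end{proof}

For $\beta\in(\sqrt\alpha,1)$, we write
\[
[u]_\beta:=\sup_{N\ge1}\beta^{-N}W_N(u).
\]
A step function $F$ satisfies \eqref{eq:two} with $\lambda=1$ and some $L$, so $[F]_\beta<\infty$. The point of the next lemma is that its bound does not depend on the sign pattern $w$, which the first modulus erases.

\begin{lemma}\label{lem:block}
Suppose that Assumption \ref{ass:so} holds as well, and let $\beta\in(\sqrt\alpha,1)$. Let $F$ and $w$ be step functions, where $w$ takes the values $\pm1$ on a unit cube $Q$ and vanishes elsewhere. Then, for all $c\in\C$ and $0<\delta\le\frac12$,
\[
\limsup_{n\to\infty}\,[F+c\,wP_{\delta,n}]_\beta\le[F]_\beta+C_1|c|^2\delta^{-2}.
\]
\end{lemma}

\begin{proof}
Write $P_n:=P_{\delta,n}$, $v_n:=\one_QP_n$ and $u_n:=F+cwv_n$.

\emph{Step 1: Bounds that are uniform in $n$.} We have $\int_Q|T_yP_n-P_n|^2\le2\delta^{-2}2^n|y|$, and this integral vanishes for $y\in2^{-n}\Z^d$. Moreover,
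\[
T_y(wP_n)-wP_n=(T_yw-w)\,T_yP_n+w\,(T_yP_n-P_n).
\]
Thus $u_n$ satisfies \eqref{eq:two} with $\lambda=2^n$ and a constant $L$ that depends on $F,w,c,\delta$, but not on $n$. Since $\norm{T_y\one_Q-\one_Q}_2^2\le2\sqrt d\,|y|$, the same computation shows that $v_n$ satisfies \eqref{eq:two} with the constant $C\delta^{-2}$. By Lemma \ref{lem:twoscale},
\begin{equation}\label{eq:unif}
W_N(u_n)\le C_0L\alpha^{N/2},\qquad W_N(v_n)\le C_1\delta^{-2}\alpha^{N/2}\qquad\text{for all }n,N\in\N.
\end{equation}

\emph{Step 2: Removing the signs.} We claim that
\begin{equation}\label{eq:signs}
\norm{U[\Psi](wv_n)-U[\Psi]v_n}\to0.
\end{equation}
Given $\eta>0$, choose a smooth real function $\vartheta$ with $\norm{w-e^{i\vartheta}}_{L^2(Q)}\le\delta\eta$. Choose also a nonnegative $\zeta\in C_c^\infty(\R^d)$ with $\zeta=1$ on $Q$. Then $\norm{wv_n-\zeta e^{i\vartheta}v_n}_2\le\eta$. By Lemma \ref{lem:comm}b), both $U[\Psi](\zeta e^{i\vartheta}v_n)$ and $U[\Psi]v_n=U[\Psi](\zeta v_n)$ differ from $\zeta\,U[\Psi]v_n$ by $o(1)$ in norm. The upper limit of the expression in \eqref{eq:signs} is therefore at most $\eta$, which proves the claim.

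\emph{Step 3: Separating the channels.} Given $\eta>0$, choose a finite set $\Phi\subseteq\Psi$ with $\sum_{\psi\in\Psi\setminus\Phi}\norm{F*\psi}_2^2\le\eta^2$. Consider the family whose components are $|F*\psi|$ for $\psi\in\Phi$ and $|c|\,|v_n*\psi|$ for $\psi\in\Psi\setminus\Phi$. By Lemma \ref{lem:comm}a) and \eqref{eq:signs}, its distance from $U[\Psi]u_n$ is at most $\eta+o(1)$. So \eqref{eq:rec} and \eqref{eq:lip} give, for each $N\in\N$,
\[
W_N(u_n)^{1/2}\le\big(W_N(F)+|c|^2W_N(v_n)\big)^{1/2}+\eta+o(1).
\]
As $\eta$ is arbitrary, the second bound in \eqref{eq:unif} yields, for each fixed $N$,
\[
\limsup_{n\to\infty}\beta^{-N}W_N(u_n)\le[F]_\beta+C_1|c|^2\delta^{-2}.
\]
By the first bound in \eqref{eq:unif}, $\beta^{-N}W_N(u_n)\to0$ as $N\to\infty$, uniformly in $n$. We may therefore take the supremum over $N$ before the upper limit.
\end{proof}

\begin{theorem}\label{thm:corr}
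Suppose that $\FB$ satisfies Assumptions \ref{ass:so} and \ref{ass:loc}. Let $\beta\in(\sqrt\alpha,1)$ and $\varepsilon\in(0,1)$. For every $f\in L^2(\R^d)$ there is $g\in L^2(\R^d)$ such that
\begin{enumerate}
\item[a)] $\vol(\{x\in Q\mid g(x)\ne f(x)\})\le\varepsilon$ for every unit cube $Q$,
\item[b)] $W_N(g)\le C\varepsilon^{-3}\beta^N\norm f_2^2$ for all $N\in\N_0$.
\end{enumerate}
The signal $g$ vanishes on every unit cube on which $f$ vanishes, and it is real-valued if $f$ is.
\end{theorem}

\begin{proof}
Let $Q$ be a unit cube for which $a_Q:=(2/\varepsilon)^{1/2}\norm f_{L^2(Q)}$ is positive. By Chebyshev's inequality, $|f|\le a_Q$ on $Q$ outside a set of measure at most $\varepsilon/2$. Outside this set, binary expansion of the real and imaginary parts gives
\[
f=\sum_{l=0}^1\sum_{m=1}^\infty i^l\,2^{-m}a_Q\,s_{Q,l,m}
\]
with measurable functions $s_{Q,l,m}:Q\to\{-1,1\}$. If $f$ is real-valued, we omit the terms with $l=1$. Put $\delta_m:=\varepsilon/(16m^2)$. We choose step functions $w_{Q,l,m}$, with values $\pm1$ on $Q$ and $0$ elsewhere, that differ from $s_{Q,l,m}$ on a subset of $Q$ of measure at most $\delta_m$. For integers $n(Q,l,m)$ to be determined, let
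\begin{equation}\label{eq:g}
g:=\sum_{Q,l,m}i^l\,2^{-m}a_Q\,w_{Q,l,m}\,P_{\delta_m,n(Q,l,m)}.
\end{equation}

Whatever these integers are, the absolute values of the terms sum to at most $Ca_Q/\varepsilon$ on $Q$. The series therefore converges pointwise and in $L^2(\R^d)$, in any order, and $\norm g_2^2\le C\varepsilon^{-3}\norm f_2^2$. This is b) for $N=0$. On $Q$, we have $g=f$ outside a set of measure at most $\varepsilon/2+4\sum_m\delta_m<\varepsilon$, which proves a).

Now arrange the terms of \eqref{eq:g} in a sequence, and let $F_k$ be the $k$th partial sum, with $F_0=0$. Each $F_k$ is a step function. If the $k$th term has index $(Q,l,m)$, then Lemma \ref{lem:block} allows us to choose $n(Q,l,m)$ such that
\[
[F_k]_\beta\le[F_{k-1}]_\beta+2C_1\,4^{-m}a_Q^2\,\delta_m^{-2}.
\]
These increments sum to at most $C\varepsilon^{-3}\norm f_2^2$. Since $F_k\to g$ and each $W_N$ is continuous, b) follows for $N\ge1$.
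\end{proof}

\begin{remark}
The constant in b) must grow at least like $\varepsilon^{-1}$. Indeed, suppose that the theorem holds with a number $L$ in place of $C\varepsilon^{-3}$. Apply it to the function $\mu_k$ from the proof of Theorem \ref{thm:cont}. By a) and \eqref{eq:mu},
\[
1-\varepsilon-\sqrt{\varepsilon L}\le|\ip{g,\mu_k}|\le\sqrt L\,\big(\beta^{N_{k+1}/2}+k^{-1}\big).
\]
Letting $k\to\infty$ gives $L\ge(1-\varepsilon)^2/\varepsilon$.
\end{remark}

Our second correction acts on the Fourier phase. It moves the narrow frequency bands of a signal far apart in space, so that they no longer interfere.

\begin{theorem}\label{thm:phase}
Suppose that $\FB$ satisfies Assumption \ref{ass:loc}. For all $f\in L^2(\R^d)$ and $\eta>0$ there is $g\in L^2(\R^d)$ with $|\widehat g|=|\widehat f|$ a.e.\ and
\[
W_N(g)\le\eta\,\alpha^{2N}\norm f_2^2\qquad\text{for all }N\ge2.
\]
If $f$ is real-valued, then so is $g$.
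\end{theorem}

\begin{proof}
For $a\in H^1(\R^d)$ we have $\nabla|a|=\re(\overline{\sgn a}\,\nabla a)$, and $\nabla a=0$ a.e.\ on $\{a=0\}$; see \cite[Theorems 6.17 and 6.19]{LiebLoss}. Here $\sgn z=z/|z|$ and $\sgn0=0$. For bandlimited $F\in L^2(\R^d)$, we put
\[
\En(F):=\sum_{\psi\in\Psi}\norm{\nabla|F*\psi|}_2^2\le\norm{\nabla F}_2^2.
\]
Lemma \ref{lem:contr}, the inequality $1-e^{-s}\le s$ and \eqref{eq:rec} imply
\begin{equation}\label{eq:En}
W_N(F)\le C_2\,\alpha^{2N}\En(F)\qquad\text{for }N\ge2.
\end{equation}

\emph{Step 1: Distant summands.} We show that, for bandlimited $F,G\in L^2(\R^d)$,
\begin{equation}\label{eq:add}
\lim_{|y|\to\infty}\En(F+T_yG)=\En(F)+\En(G).
\end{equation}
Fix $\psi$, and let $a:=F*\psi$, $b:=G*\psi$ and $s_y:=\sgn(a+T_yb)$. Then
\[
\nabla|a+T_yb|=\re(\overline{s_y}\,\nabla a)+T_y\re(\overline{T_{-y}s_y}\,\nabla b).
\]
The functions $a$ and $b$ are continuous and vanish at infinity. Thus $s_y\to\sgn a$ pointwise on $\{a\ne0\}$, and $T_{-y}s_y\to\sgn b$ pointwise on $\{b\ne0\}$. By dominated convergence, $\nabla|a+T_yb|-\nabla|a|-T_y\nabla|b|\to0$ in $L^2$. Since $T_y\nabla|b|\to0$ weakly, the squared norms add in the limit. We may sum over $\psi$, because $2\norm{\nabla a}_2^2+2\norm{\nabla b}_2^2$ is a summable majorant.

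\emph{Step 2: Narrow bands.} Cover the half-space $\{\xi_1\ge0\}$ by a grid of cubes $R_1,R_2,\dots$ of diameter $\ell<2(1-\alpha)r_1$, and define $f_k$ by $\widehat{f_k}:=\widehat f\,\one_{R_k\cup(-R_k)}$. No set $\supp(\widehat\psi)$ with $\psi\in\Psi$ meets both $R_k$ and $-R_k$. Indeed, points $\xi\in R_k$ and $\xi'\in-R_k$ of this support would satisfy
\[
|\xi|+|\xi'|\le|\xi-\xi'|+|\xi+\xi'|\le\alpha(|\xi|+|\xi'|)+\ell,
\]
contrary to $|\xi|,|\xi'|\ge r_1$. Hence some modulation of $f_k*\psi$ has its spectrum in $\overline{B_\ell(0)}$. Modulation does not change the modulus, so $\En(f_k)\le4\pi^2\ell^2\norm{f_k}_2^2$.

\emph{Step 3: Conclusion.} By \eqref{eq:add}, we can choose $y_1,y_2,\dots$ successively such that $g_n:=\sum_{k\le n}T_{y_k}f_k$ satisfies $\En(g_n)\le8\pi^2\ell^2\sum_{k\le n}\norm{f_k}_2^2$. The summands are orthogonal, so $g_n$ converges in $L^2(\R^d)$ to a signal $g$. We have $|\widehat g|=|\widehat f|$, and $g$ is real-valued if $f$ is. By \eqref{eq:En} and continuity, $W_N(g)\le8\pi^2C_2\ell^2\alpha^{2N}\norm f_2^2$ for $N\ge2$. It remains to take $\ell$ small.
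\end{proof}

Membership in the generalized Sobolev spaces of \cite{FG} depends only on $|\widehat f|$. Under Assumption \ref{ass:loc}, such a space therefore contains all signals with exponential energy decay only if it is the whole of $L^2(\R^d)$.

\section{Applications}\label{sec:appl}

\subsection{Scattering with filters of growing bandwidth}

Suppose that all $\widehat\psi$ are continuously differentiable. Then
\[
\sum_{\psi\in\FB}|\widehat\psi(\xi+h)-\widehat\psi(\xi)|^2\le|h|^2\int_0^1\sum_{\psi\in\FB}|\nabla\widehat\psi(\xi+th)|^2\dd t,
\]
so Assumption \ref{ass:so} holds if $\sum_\psi|\nabla\widehat\psi(\xi)|^2\to0$ as $|\xi|\to\infty$. This is the case when the supports of the $\widehat\psi$ are compact with bounded overlap and $\|\nabla\widehat\psi\|_\infty\to0$ along an enumeration of $\Psi$. Smooth banks adapted to tiles that widen in every direction, such as those of curvelet or wave atom type, are of this kind. The next example shows that the speed of widening is irrelevant.

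\begin{example}
Let $d=1$, and let $0<r_1<r_2<\cdots$ tend to infinity with $\sup_jr_{j+1}/r_j<\infty$. Fix a smooth function $\theta$ that equals $0$ on $(-\infty,0]$ and $\pi/2$ on $[1,\infty)$. Put $\theta_j(\xi):=\theta\big(\frac{\xi-r_j}{r_{j+1}-r_j}\big)$ and
\[
\widehat\chi(\xi):=\cos\theta_1(|\xi|),\qquad\widehat{\psi_{\pm j}}(\xi):=\sin\theta_j(\pm\xi)\cos\theta_{j+1}(\pm\xi),\quad j\in\N.
\]
This is a Parseval bank that satisfies \cite[Assumption 3.1]{FG}. If the gaps $r_{j+1}-r_j$ are bounded, then every signal has exponential energy decay by \cite[Corollary 4.2]{FG}. If the gaps tend to infinity, however slowly, then Assumption \ref{ass:so} holds, and all theorems of Sections \ref{sec:slow} and \ref{sec:fast} apply.
\end{example}

\subsection{Scattering with wavelets}

We use the setting of \cite[Section 4.2]{FG}. Let $a>1$, let $J\in\Z$, and let $G$ be a finite group of orthogonal matrices that contains $-I$. Suppose that $\phi,\psi_0\in L^1(\R^d)\cap L^2(\R^d)$ satisfy
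\begin{equation}\label{eq:adm}
|\widehat\phi(\xi)|^2+\sum_{j=1}^\infty\Theta(a^{-j}\xi)=1\quad\text{a.e.},\qquad\text{where }\Theta(\xi):=\sum_{A\in G}|\widehat{\psi_0}(A^{-1}\xi)|^2.
\end{equation}
The associated \emph{wavelet-generated} bank has the low-pass response $\widehat\chi(\xi)=\widehat\phi(a^J\xi)$ and the high-pass responses $\widehat{\psi_0}(a^{-j}A^{-1}\xi)$, for $j>-J$ and $A\in G$.

\begin{corollary}\label{cor:wav}
Every wavelet-generated bank satisfies Assumption \ref{ass:so}, so Theorems \ref{thm:mask} and \ref{thm:cont} apply to it. If it also satisfies Assumption \ref{ass:loc}, as the bandlimited wavelets of \cite[Corollary 4.7]{FG} do, then Theorems \ref{thm:corr} and \ref{thm:phase} apply as well.
\end{corollary}

\begin{proof}
Comparing \eqref{eq:adm} at $\xi$ and at $a\xi$ gives $\Theta(\xi)=|\widehat\phi(\xi)|^2-|\widehat\phi(a\xi)|^2$. By continuity, this holds everywhere. The series in \eqref{eq:adm} thus telescopes, which shows that $|\widehat\phi(0)|=1$. It follows that
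\[
\sum_{|j|\le n}\Theta(a^{-j}\omega)=|\widehat\phi(a^{-n}\omega)|^2-|\widehat\phi(a^{n+1}\omega)|^2\longrightarrow1,
\]
uniformly on the shell $\frac12\le|\omega|\le2a$. On this shell, the map
\[
\Gamma(\omega):=\big(\widehat{\psi_0}(a^{-j}A^{-1}\omega)\big)_{j\in\Z,\,A\in G}\in\ell^2(\Z\times G)
\]
is therefore a uniform limit of continuous maps, hence uniformly continuous. Write $\xi=a^k\omega$ with $k\in\Z$ and $1\le|\omega|<a$. An index shift gives
\[
\sum_{\psi\in\Psi}|\widehat\psi(\xi+h)-\widehat\psi(\xi)|^2\le\norm{\Gamma(\omega+a^{-k}h)-\Gamma(\omega)}_{\ell^2}^2,
\]
which tends to zero as $|\xi|\to\infty$. The term for $\chi$ tends to zero by the Riemann--Lebesgue lemma.
\end{proof}

For the rate $E_N=N^{-2}$, we obtain a mask such that $\sum_NW_N(f)^{1/2}=\infty$ for every nonzero signal vanishing on it. The hypothesis of Mallat's deformation estimate thus fails for all of these signals.

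For bandlimited wavelets, Lemma \ref{lem:ball} has a quantitative version in which the ball is replaced by an arbitrary set.

\begin{theorem}\label{thm:inverse}
Let $\FB$ be wavelet-generated, and suppose that $\supp(\widehat{\psi_0})$ is a compact subset of $\R^d\setminus\{0\}$. Then there is $K>1$ such that, for all $f\in L^2(\R^d)$, all $N\in\N_0$ and all sets $S\subseteq\R^d$ of finite measure,
\[
\norm f_{L^2(S)}\le W_N(f)^{1/2}+K^N\vol(S)^{1/4}\norm f_2.
\]
\end{theorem}

\begin{proof}
We use the dual form of the Littlewood--Paley inequality \cite[Section 6.1]{Grafakos}. It states that functions $F_k\in L^2\cap L^4$ with spectra in the shells $c^{-1}2^k\le|\xi|\le c\,2^k$ satisfy $\norm{\sum_kF_k}_4\le C_{c,d}\|(\sum_k|F_k|^2)^{1/2}\|_4$. The last norm is at most $(\sum_k\norm{F_k}_4^2)^{1/2}$. All filters in $\Psi$ have the same $L^1$-norm, and boundedly many of them belong to each dyadic scale. Hence there is $K_0$ such that, for all $(v_\psi)\in\ell^2(\Psi;L^2(\R^d))$,
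\begin{equation}\label{eq:LP}
\Big\|\sum_{\psi\in\Psi}v_\psi*\psi^*\Big\|_4\le K_0\Big(\sum_{\psi\in\Psi}\norm{v_\psi}_4^2\Big)^{1/2}.
\end{equation}
Put $K:=1+K_0+\norm{\chi*\chi^*}_{4/3}$. By H\"older's inequality, it suffices to show that every $f$ has a decomposition
\[
f=f'+f''\qquad\text{with}\qquad\norm{f'}_2^2\le W_N(f),\quad\norm{f''}_4\le K^N\norm f_2.
\]
For $N=0$, take $f'=f$. Suppose that the claim holds for $N$, and decompose $|f*\psi|=u'_\psi+u''_\psi$ accordingly. With $s_\psi:=\sgn(f*\psi)$, the identity $f=\A^*\A f$ reads $f=f'+f''$, where
\[
f':=\sum_{\psi\in\Psi}(s_\psi u'_\psi)*\psi^*,\qquad f'':=f*\chi*\chi^*+\sum_{\psi\in\Psi}(s_\psi u''_\psi)*\psi^*.
\]
Since $\A^*$ is a contraction, $\norm{f'}_2^2\le\sum_\psi\|u'_\psi\|_2^2\le W_{N+1}(f)$. Young's inequality and \eqref{eq:LP} give $\norm{f''}_4\le(\norm{\chi*\chi^*}_{4/3}+K_0K^N)\norm f_2\le K^{N+1}\norm f_2$.
\end{proof}

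\begin{corollary}\label{cor:Lp}
Let $\FB$ be as in Theorem \ref{thm:inverse}, and let $f\in L^2(\R^d)$.
\begin{enumerate}
\item[a)] If $W_N(f)\in\mathcal O(\beta^N)$ for some $\beta\in(0,1)$, then $f\in L^p(\R^d)$ for some $p>2$.
\item[b)] Suppose in addition that Assumption \ref{ass:loc} holds, and that $f\ge0$ is a nonincreasing function of $|x|$. Put $m(\rho):=\int_{B_\rho(0)}f^2$. Then there are $q\in(0,1)$ and $C>0$, depending only on $\FB$, such that, for all $N\in\N$,
\[
\tfrac12m(q^N)-C\alpha^{N/2}\norm f_2^2\le W_N(f)\le2m(\alpha^{N/2})+C\alpha^{N/2}\norm f_2^2.
\]
In particular, such a signal has exponential energy decay if and only if it belongs to $L^p(\R^d)$ for some $p>2$.
\end{enumerate}
\end{corollary}

\begin{proof}
a) Put $\tau:=\beta^2K^{-4}$ and $\kappa:=\ln\beta/\ln\tau>0$. By Theorem \ref{thm:inverse}, $\int_S|f|^2\in\mathcal O(\beta^N)$ uniformly over the sets $S$ with $\vol(S)\le\tau^N$. Hence $\int_S|f|^2\in\mathcal O(\vol(S)^\kappa)$ as $\vol(S)\to0$. The set $\{|f|>t\}$ has measure at most $t^{-2}\norm f_2^2$, so $\int_{\{|f|>t\}}|f|^2\in\mathcal O(t^{-2\kappa})$ as $t\to\infty$. Thus $f\in L^p(\R^d)$ for $2<p<2+2\kappa$.

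b) The lower bound is Theorem \ref{thm:inverse} for $S=B_{q^N}(0)$ and $q:=(\alpha K^{-4})^{1/d}$. For the upper bound, note that the superlevel sets of $f^2$ are balls. The symmetric difference of a ball $B$ of radius $R$ and its translate by $y$ has measure at most $2\min\{1,d|y|/R\}\vol(B)$. Integrating over the levels, separately for $R\le\rho$ and $R>\rho$, gives
\[
\norm{T_yf-f}_2^2\le\norm{T_yf^2-f^2}_1\le2m(\rho)+2d\,|y|\,\rho^{-1}\norm f_2^2.
\]
Consequently,
\begin{equation}\label{eq:radial}
\Delta_t(f)\le m(\rho)+Ct\rho^{-1}\norm f_2^2\qquad\text{for all }t,\rho>0.
\end{equation}
We take $\rho=\alpha^{N/2}$ and apply Lemma \ref{lem:contr}. Finally, if $f\in L^p(\R^d)$ with $p>2$, then $m(\rho)\in\mathcal O(\rho^{d(1-2/p)})$ by H\"older's inequality, and the decay is exponential. The converse is a).
\end{proof}

Applied to the symmetric decreasing rearrangement of $|f|$, part b) shows that, under its hypotheses on the filters, exponential decay imposes no condition on the distribution of $|f|$ beyond a).

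\begin{remark}
Part b) also gives explicit slow signals. For $s>0$, let $f_s(x):=|x|^{-d/2}\ln^{-s-1/2}(1/|x|)$ on a sufficiently small ball around the origin, and let $f_s:=0$ elsewhere. For small $\rho$, the quantity $m(\rho)$ is a constant multiple of $\ln^{-2s}(1/\rho)$. Hence $W_N(f_s)$ lies between two positive multiples of $N^{-2s}$.

Moreover, \eqref{eq:radial} with $\rho=\sqrt t$ shows that $\int_{|\xi|\ge R}|\widehat{f_s}|^2\in\mathcal O(\ln^{-2s}R)$. For every $s'<s$, we thus have $\ln^{s'}(e+|\cdot|)\widehat{f_s}\in L^2(\R^d)$, that is, $f_s\in H^{s'}_{\log}(\R^d)$. The exponent in the rate $\mathcal O(N^{-2s'})$ of \cite[Corollary 4.7]{FG} therefore cannot be increased for any wavelet covered there.
\end{remark}

\section{Concluding remarks}

For the bandlimited wavelets of \cite{FG}, our results show that asking for exponential energy decay does bias the class of admissible signals. This bias cannot be seen in the power spectrum. It excludes signals that concentrate too much energy on small sets. It also excludes signals whose individual channels concentrate in this way, even when the signal itself is bounded and continuous. A mask forces the second kind of concentration on every nonzero signal that vanishes on it.

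These are statements about the continuous domain. The slits of a mask and the periods used in a correction become finer than any fixed sampling grid. Our results therefore concern guarantees that are meant to be independent of the resolution, and they do not conflict with exponential decay for bandlimited inputs.

We have not characterized the set $Y_E$ or its linear span, and we do not claim that Assumption \ref{ass:so} is necessary for the existence of masks. In Theorem \ref{thm:corr}, the best power of $\varepsilon^{-1}$ lies between $1$ and $3$. We do not know whether the threshold $\sqrt\alpha$ for the base can be lowered to the value $\alpha^2$ attained in Theorem \ref{thm:phase}.

\end{document}
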